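\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\ii}{\mathrm{i}}

\title{Provable Interferometric Imaging from Closure Quantities\\ using Score-based Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
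\maketitle

\begin{abstract}
An interferometer whose stations have unknown gains constrains the image only through closure phases and closure amplitudes. Score-based priors give good reconstructions from such data, but the likelihood is nonconvex and the available finite-time theory certifies only stationarity. We prove that the image can be recovered globally, in polynomial time, when the density of stations decays as the inverse square of the distance from the array center. The prior need not be log-concave or smooth. Our plug-and-play algorithm anneals over the size of the array. Under a regularity condition on the visibility amplitudes, it recovers an image of complexity $k$, up to position and total flux, from $k\cdot\mathrm{polylog}$ snapshots of four stations. It tolerates thermal noise, adversarial gains, and an imperfect score network. We also show that the closure misfit bounds the reconstruction error, which gives error bars that do not rely on the prior. Finally, we prove that the layout is essential. Under any flatter power law, every algorithm that accesses the prior through its score needs either $e^{\Omega(k)}$ evaluations or a number of snapshots that grows as a power of the image size.
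\end{abstract}

\section{Introduction}

Interferometric imaging reconstructs an image $x\in\R^n$ from samples of its Fourier transform, one for each pair of stations. In black-hole imaging the samples are few, and the atmosphere multiplies the signal at every station by an unknown gain that changes with time. The usable information lies in the \emph{closure quantities}, nonlinear combinations of the samples from which the gains cancel~\cite{Jennison,Chael}. The problem is therefore both underdetermined and nonconvex. Astronomers have handled it by \emph{self-calibration} since about 1980~\cite{CW}, and the lack of a convergence proof is a long-recognized gap~\cite{CF}.

Sun et al.~\cite{Sun} proposed \emph{plug-and-play Monte Carlo (PMC)}, which combines a score-based prior with a nonlinear likelihood, and they used closure imaging as their nonlinear test case. They proved that PMC becomes stationary in relative Fisher information. Stationarity does not say that the samples are near the true image, since a chain trapped in a wrong mode is nearly stationary too. Their experiment indeed returns two modes, with the bright side of the ring in opposite corners. No global theorem can cover all forward models, because posterior sampling is cryptographically hard in general~\cite{Gupta}. This leaves a concrete question: \emph{when can a score network and closure data be turned into the right image in polynomial time?}

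We answer this question for random arrays. The answer depends on the layout of the stations, and our contributions are the following.
\begin{itemize}
\item We prove that closure quantities determine the image \emph{stably}, up to position and flux, with a constant that is polylogarithmic in the resolution (Theorem~\ref{T1}). Held-out snapshots therefore certify a reconstruction, whichever method produced it.

\item We give a polynomial-time plug-and-play algorithm that starts from a point source and converges \emph{globally} when the station density is proportional to $(1+\|u\|)^{-2}$ (Theorem~\ref{T2}). The number of snapshots is linear in the complexity of the image under the prior, up to logarithms. The prior may have exponentially many modes. To our knowledge, this is the first global guarantee for an efficient algorithm with undersampled closure data.

\item We prove an unconditional lower bound for every density proportional to $(1+\|u\|)^{-\alpha}$ with $0\le\alpha<2$ (Theorem~\ref{T3}). It applies to all algorithms that access the prior through its score, including PMC with any annealing schedule. For a uniform array it persists until a constant fraction of the Fourier plane is measured, although the same instances are easy when the gains are known.
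\end{itemize}

\section{Background}

\subsection{Interferometric imaging with unknown gains}

Let $V_s(\xi)$ be the visibility of an image $s\in\R^n$ at the baseline $\xi\in\R^2$. We use only that it is linear in $s$ and \emph{Hermitian}, meaning $V_s(-\xi)=\overline{V_s(\xi)}$. Put
\[
Q_\rho=[-\rho/2,\rho/2]^2,\qquad B_\rho=[-\rho,\rho]^2 .
\]
The stations lie in $Q_L$, where $L=2^J$ and $J\ge1$, so the baselines lie in $B_L$. Lengths are in units of the inverse field of view, and the array resolves about $L^2$ pixels. In one \emph{snapshot}, stations at $u_a$ and $u_b$ record
\begin{equation}\label{eq:model}
g_a\overline{g_b}\,V_x(u_a-u_b)+\eta_{ab},
\end{equation}
where the complex gains $g_a$ are unknown and $\eta_{ab}$ is thermal noise.

Visibilities decay with baseline length, so we divide them by a known even \emph{envelope} $w>0$. Write $f_s=V_s/w$ and $f=f_x$, and let $Y_{ab}$ be \eqref{eq:model} divided by $w(u_a-u_b)$. For a function $z$ on $B_L$, write $z_{ab}=z(u_a-u_b)$ and $\|z\|_\infty=\sup_{B_L}|z|$. Without noise, four stations satisfy
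\begin{equation}\label{eq:closure}
\frac{Y_{12}Y_{34}}{Y_{14}Y_{32}}=\frac{f_{12}f_{34}}{f_{14}f_{32}} .
\end{equation}
The modulus of this invariant is a closure amplitude, and its argument is a sum of two closure phases~\cite{TNS}. It does not change when $f$ is multiplied by a \emph{gauge factor}
\[
\chi(\xi)=c\,e^{\ii\langle\Delta,\xi\rangle},\qquad c>0,\ \Delta\in\R^2,
\]
which rescales and translates the image.

\subsection{Score-based generative priors}

Let $p$ be the prior and $p_\sigma$ its convolution with $\mathcal N(0,\sigma^2I)$. A score network $\mathcal S_\theta(\cdot,\sigma)\approx\nabla\log p_\sigma$ defines a denoiser $\Dc(v)=v+\sigma^2\mathcal S_\theta(v,\sigma)$. By Tweedie's formula, the exact score gives
\begin{equation}\label{eq:tweedie}
\Dc^*(v)=\int s\,q_v(ds),\qquad q_v(ds)\propto\exp\Big(\frac{\langle v,s\rangle}{\sigma^2}-\frac{\|s\|_2^2}{2\sigma^2}\Big)\,p(ds).
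\end{equation}
Changing the input thus tilts the prior linearly, a fact also used in~\cite{BH}.

\subsection{Related imaging methods}

\subsubsection{Score-based methods}
Exact posterior sampling is instance-optimal for Gaussian compressed sensing, if its cost is ignored~\cite{Jalal}. Efficient global results are known for linear measurements with log-concave priors~\cite{Xun} and with sparse priors~\cite{LXC}. For a convex data-fidelity term, Parulekar et al.~\cite{Par} combine stationarity with closeness to the posterior of a noised prior. The finite-time results that allow nonconvex likelihoods bound the Fisher information~\cite{Sun,Wu}. Diffusion models conditioned on closure invariants work well on real data~\cite{Lai}, but come without a recovery guarantee. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Guarantees for imaging with a prior or with unknown gains.}\label{tab}
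\begin{tabular}{lllll}
\toprule
Reference & Prior & Data & Guarantee & Polynomial time\\
\midrule
\cite{Jalal} & general & linear & recovery & no\\
\cite{Xun} & log-concave & linear & sampling & yes\\
\cite{LXC} & sparse & linear & recovery, sampling & yes\\
\cite{Sun} & smooth & nonlinear & stationarity & yes\\
\cite{Bendory} & none & complete bispectrum & recovery & yes\\
This work & general & undersampled closures & recovery & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Calibration methods}
Joint calibration and imaging is known to converge to a critical point~\cite{Repetti}. Global results treat other gain models~\cite{LS}, exactly redundant arrays~\cite{ELT}, or the complete bispectrum~\cite{Bendory}.

\subsubsection{Origins of our techniques}
Moving from low to high frequencies is a classical strategy in speckle imaging~\cite{Lohmann}, inverse scattering~\cite{Chen}, and cryo-electron microscopy~\cite{Barnett}. Our inner loop is the exponentiated gradient method~\cite{KW}, run over the prior in the spirit of maximum entropy on the mean~\cite{DG}. Its fast rate comes from the self-bounding argument of~\cite{SST}. The stability theorem is an analytic relative of linearity testing~\cite{BLR}, and it uses the eigenvalues computed by Anderson and Darling~\cite{AD}.

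\section{Method: Annealed Closure Imaging}

We first replace \eqref{eq:closure} by a convex problem near a current model. We then solve that problem with the denoiser, and finally explain how to keep the current model accurate.

\subsection{A convex surrogate of the closure misfit}

For $0<R\le L$, define a law $P_R$ on four stations. Choose $j$ uniformly in $\{0,\dots,J\}$, and draw $u_1,\dots,u_4$ independently and uniformly from $Q_{\rho_j}$, where $\rho_j=\min(2^j,R)$. With $\E_R$ the expectation under $P_R$, set
\[
\|z\|_R^2=\E_R|z_{12}|^2,\qquad
\Cm_R(z)^2=\E_R\big|z_{12}z_{34}f_{14}f_{32}-z_{14}z_{32}f_{12}f_{34}\big|^2 .
\]
We call $\Cm_R$ the \emph{closure misfit}. The reconstruction error is
\[
\err(z)=\inf_\chi\|z-\chi f\|_L .
\]
This norm weights the octaves of spatial frequency about equally, and one gauge factor must serve all of them.

Given a model $m$, linearize the two products:
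\[
U(z)=z_{12}z_{34}-(z-m)_{12}(z-m)_{34},\qquad W(z)=z_{14}z_{32}-(z-m)_{14}(z-m)_{32}.
\]
Both are affine in $z$. Let $I_{ab}$ be $|Y_{ab}|^2$ minus the variance of the noise in $Y_{ab}$. For $0<\delta\le1$, the loss of a snapshot is
\begin{equation}\label{eq:loss}
\Phi(z)=I_{14}I_{32}|U|^2+I_{12}I_{34}|W|^2-2\,\mathrm{Re}\big(U\overline W\,Y_{14}Y_{32}\overline{Y_{12}Y_{34}}\big)+\delta^2|z_{12}-m_{12}|^2 .
\end{equation}
Its average over independent centered noise is the convex function
\begin{equation}\label{eq:loss0}
\Phi^0(z)=|g_1g_2g_3g_4|^2\,\big|Uf_{14}f_{32}-Wf_{12}f_{34}\big|^2+\delta^2|z_{12}-m_{12}|^2 .
\end{equation}
The gains survive only as a positive weight, so we never estimate them.

\subsection{Plug-and-play fitting}

Algorithm~\ref{alg1} accumulates the gradients of \eqref{eq:loss} in the \emph{input} of the denoiser. By \eqref{eq:tweedie}, this reweights every image of the prior at once. The iterates are averages of such images. Fitting a few baselines by an average is a convex problem, even when finding a single consistent image is hard. Since position and flux are unknown, we run one copy for each element of a finite net $\Nc$ of gauge factors.

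\begin{algorithm}[t]
\caption{$\mathsf{Fit}(m,R,\delta)$}\label{alg1}
\begin{algorithmic}[1]
\STATE $v_\chi\leftarrow0\in\R^n$ and $\omega_\chi\leftarrow1$ for all $\chi\in\Nc$
\FOR{$t=1,\dots,N_\delta$}
\STATE $s_\chi\leftarrow\Dc(v_\chi)$ for all $\chi$, and $z_t\leftarrow\sum_\chi\omega_\chi\,\chi f_{s_\chi}\big/\sum_\chi\omega_\chi$
\STATE take a fresh snapshot with law $P_R$, and let $G_t(\phi)=\frac{d}{d\tau}\Phi(z_t+\tau\phi)\big|_{\tau=0}$
\STATE $v_\chi\leftarrow v_\chi-\gamma_\delta\sigma^2\,\nabla_sG_t(\chi f_s)$ and $\omega_\chi\leftarrow\omega_\chi\exp\big(-\gamma_\delta G_t(\chi f_{s_\chi})\big)$ for all $\chi$
\ENDFOR
\STATE \textbf{return} $\bar z/\|\bar z\|_R$, where $\bar z$ is the average of the $z_t$
\end{algorithmic}
\end{algorithm}

Snapshots with law $P_R$ are obtained from the data by rejection sampling on the station positions. The final normalization is an integral of a known bounded function. The proofs leave room for computing it to within one percent by Monte Carlo.

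\subsection{Annealing over the array size}

We will show that $\mathsf{Fit}$ turns an error $\delta$ into an error of order $\delta^2$. On very short baselines every source looks like a point, so the model $m\equiv1$ is accurate there. Algorithm~\ref{alg2} enlarges the array slowly enough to stay in the region of quadratic convergence. All parameters are specified in Supplement~\ref{S:T2}.

\begin{algorithm}[t]
\caption{Annealed closure imaging}\label{alg2}
\begin{algorithmic}[1]
\STATE $m\leftarrow1$ and $R\leftarrow R_0$
\WHILE{$R<L$}
\STATE $m\leftarrow\mathsf{Fit}(m,R,\delta_0)$, then $R\leftarrow\min\{(1+h)R,\,L\}$
\ENDWHILE
\FOR{$i=0,\dots,i_{\max}$}
\STATE $m\leftarrow\mathsf{Fit}(m,L,2^{-i}\delta_0)$
\ENDFOR
\STATE \textbf{return} $m$, that is, the image with visibilities $wm$
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}

One parameter $\kappa\ge2$ bounds all conditioning constants, and we set $\Theta=\kappa(J+1)=\kappa\log_2(2L)$. The letter $C$ denotes absolute constants.

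\subsection{Stability of closure quantities}

\begin{assumption}\label{A1}
The four stations of a snapshot are drawn independently of each other and of all earlier snapshots. Their density is known and is at least $\Theta^{-1}(1+\|u\|_\infty)^{-2}$ on $Q_L$.
\end{assumption}
Such a density places comparably many stations in each octave of radius, as a logarithmic spiral does. If the gains do not depend on the positions, a snapshot of $M$ stations can be split into $\lfloor M/4\rfloor$ snapshots of four. The results therefore also cover one exposure of a large array.

\begin{assumption}\label{A2}
The gains satisfy $\kappa^{-1}\le|g_a|\le\kappa$. They may depend arbitrarily on the image, the earlier snapshots, and the current positions. Given all of these and the gains, the noise terms are independent and centered, their variances are known, and $|\eta_{ab}|\le\beta\,w(u_a-u_b)$ for some $\beta\le\kappa$.
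\end{assumption}
The noise may be as large as the signal. Gaussian noise is covered by truncation, at the price of a logarithmic factor in $\beta$.

\begin{assumption}\label{A3}
The true image satisfies $\|f\|_\infty\le1$ and the following conditions.
\begin{enumerate}
\item[(a)] For every $0<\rho\le L$, we have $|f|\ge1/\kappa$ on at least $99\%$ of $B_\rho$.
\item[(b)] We have $f(0)>0$, and $|f(\xi)-f(0)|\le\kappa\|\xi\|_\infty$ on $B_1$.
\end{enumerate}
\end{assumption}
Part (a) allows visibility nulls. A thin ring of unit diameter satisfies it with $w$ of order $\min(1,\|\xi\|^{-1/2})$ and an absolute $\kappa$. Some condition of this kind is needed, since a closure phase through a null carries no information. Part (b) holds with an absolute $\kappa$ for every nonnegative image in the field of view if $w$ is constant on $B_1$.

\begin{theorem}[Stability and error bars]\label{T1}
Let Assumption~\ref{A3} hold. Every Hermitian $z$ with $\|z\|_\infty\le\kappa$ and $|z(\xi)-1|\le\kappa\|\xi\|_\infty$ on $B_1$ satisfies
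\[
\err(z)\le\Theta^C\,\Cm_L(z).
\]
Let Assumptions~\ref{A1} and~\ref{A2} also hold, and let $\bar\Phi$ be the average of $\Phi(z)$, with $m=z$, over $N$ fresh snapshots with law $P_L$. With probability at least $1-2\zeta$,
\[
\err(z)^2\le\Theta^C\Big(\max(\bar\Phi,0)+\frac{\log(1/\zeta)}N+\beta\sqrt{\frac{\log(1/\zeta)}N}\Big).
\]
\end{theorem}
\begin{proof}
The proof is in Supplement~\ref{S:T1}.
\end{proof}
The conditions on $z$ can be checked without data. The error bar involves neither the prior nor the network, so it remains valid when both are wrong.

\subsection{Convergence of the annealed algorithm}

\begin{assumption}\label{A4}
For $p$-almost every $s$, we have $\|s\|_2\le\sigma$ and $\|f_s\|_\infty\le1$. At this one noise level, $\|\mathcal S_\theta(v,\sigma)-\nabla\log p_\sigma(v)\|_2\le\eps_\sigma$ for all $v$.
\end{assumption}
The accuracy condition is Assumption 3(b) of~\cite{Sun}. We do not need their Lipschitz conditions, or even a density for $p$. In visibility units, the error of the denoiser is at most
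\[
\esc=\sigma^2\eps_\sigma\sup_{\|s\|_2\le1}\|f_s\|_\infty .
\]

We say that $x$ has \emph{complexity at most $k$ at accuracy $\tau$} if some distribution $q$ with $\KL(q\,\|\,p)\le k$ has a mean $\bar s$ with $\|f_{\bar s}-f\|_L\le\tau$. This holds whenever the ball $\{s:\|f_s-f\|_L\le\tau\}$ has prior mass at least $e^{-k}$, because $q$ can be $p$ conditioned on the ball.

\begin{theorem}[Global recovery]\label{T2}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $\eps,\zeta\in(0,1)$. Suppose that $x$ has complexity at most $k$ at accuracy $\Theta^{-C}\eps$, and that $\esc\le\Theta^{-C}\eps$. With probability at least $1-\zeta$, Algorithm~\ref{alg2} reads at most
\[
T=\Theta^C\Big(k+\log\frac2{\eps\zeta}\Big)\Big(\frac1{\eps^2}+\frac{\beta^2}{\eps^4}\Big)
\]
snapshots and returns $m$ with $\|m\|_L=1$ and $\err(m)\le\eps$. It evaluates the score network at most $\Theta^CTL^2\eps^{-3}$ times, and its other work is polynomial in this number and $n$.
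\end{theorem}
\begin{proof}
The proof is in Supplement~\ref{S:T2}.
\end{proof}
The resolution enters $T$ only through $\log L$, so the Fourier plane can be sampled very sparsely. The factor $k$ is needed even with known gains, since $o(k)$ visibilities cannot fix $k$ independent Fourier phases. The theorem holds for each fixed image, and it has the following Bayesian form.

\begin{corollary}[Location of the posterior]\label{C1}
Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold with $\esc\le\Theta^{-C}\eps$. Let $x\sim p$ satisfy Assumption~\ref{A3} with probability at least $1-\zeta$. Suppose that $e^{k_0}$ balls of radius $\Theta^{-C}\eps/2$ in the norm $\|f_s\|_L$ cover prior mass $1-\zeta$. Run Algorithm~\ref{alg2} with $k=k_0+\log(1/\zeta)$. Then the posterior $\pi$ satisfies
\[
\E\,\pi\big\{s:\textstyle\inf_\chi\|m-\chi f_s\|_L>\eps\big\}\le4\zeta .
\]
\end{corollary}
\begin{proof}
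The balls of mass below $\zeta e^{-k_0}$ have total mass at most $\zeta$. Theorem~\ref{T2} thus applies to $x$ with probability at least $1-3\zeta$, and it then fails with probability at most $\zeta$. Given the data and $m$, the law of $x$ is $\pi$.
\end{proof}
With this much data, well-separated modes of the kind seen in~\cite{Sun} cannot both carry substantial mass. Up to position and flux, the posterior is concentrated near one image that can be computed.

\subsection{Necessity of the inverse-square layout}

The lower bound uses gridded visibilities. Images have $n=(L+1)^2$ pixels and discrete Fourier transform $\hat s$. We set $V_s(\xi)=\hat s(\omega)$, where $\omega$ is $\xi/2$ rounded to the nearest integer point, with ties toward zero. The envelope is $1$ on $B_1$ and $1/n$ elsewhere. Theorem~\ref{T2} applies to this model. For an output $m$ scaled so that $L^{-2}\int_{B_{L/2}}|m|^2=1$, define
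\[
\mathsf{corr}(m)=\sup_{\Delta\in\R^2}\Big|L^{-2}\int_{B_{L/2}}m(\xi)\,\overline{e^{\ii\langle\Delta,\xi\rangle}f(\xi)}\,d\xi\Big| .
\]

\begin{theorem}[Lower bound]\label{T3}
Let each snapshot have $M\ge3$ stations, drawn independently from a density on $Q_L$ that is bounded by $\varrho$. Let the gains be independent uniform phases, and let there be no noise. Fix an integer $K\ge n^3$ and $\eps_0\in(0,1]$. Consider any rand\-om\-ized algorithm that reads $T\ge1$ snapshots and evaluates a denoiser at no more than $\mathsf Q\ge1$ rational inputs $(v,\sigma)$, with unlimited other computation.

There are a prior $p$, uniform on $K^{M+1}+1$ nonnegative images that satisfy Assumption~\ref{A3} with $\kappa=2$, and a denoiser with $\|\Dc-\Dc^*\|_2\le\eps_0$ at all inputs, such that for $x\sim p$
\[
\E\,\mathsf{corr}(m)^2\le C\Big(M^4T\varrho+\frac1L+\frac{\mathsf Q\,n}{\eps_0K}\Big).
\]
\end{theorem}
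\begin{proof}
The proof is in Supplement~\ref{S:T3}.
\end{proof}

Take $M=4$ and a density proportional to $(1+\|u\|_\infty)^{-\alpha}$. The images above have complexity at most $k=\log(K^5+1)$, and three regimes appear.
\begin{itemize}
\item For $0\le\alpha<2$ we have $\varrho\le L^{\alpha-2}$. A constant correlation requires $\Omega(L^{2-\alpha})$ snapshots or $\Omega(\eps_0e^{k/5}/n)$ evaluations. With $k$ of order $\log^2n$ and $\eps_0=n^{-100}$, the second number is superpolynomial.
\item For $\alpha=2$, Theorem~\ref{T2} recovers the same images from $\mathrm{polylog}(n)$ snapshots in polynomial time.
\item For $\alpha>2$, a station lies outside $Q_{L/8}$ with probability $O(L^{2-\alpha})$. With $o(L^{\alpha-2})$ snapshots, the highest octaves are typically not measured at all.
\end{itemize}
The first obstruction is computational, and the gains cause it. One closure phase already identifies $x$ by exhaustive search. With known gains and a uniform array, Lemma~\ref{L3} applied to $|z_{12}-Y_{12}|^2$ gives correlation close to one from $O(k)$ visibilities and evaluations.

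\section{Conclusion}

Closure imaging with a general score-based prior is globally solvable in polynomial time, from a number of snapshots nearly linear in the complexity of the image. Among power-law layouts, only the inverse square has this property. For flatter layouts, no way of annealing the prior can replace the missing short baselines.

The results have limits. We locate the posterior and certify reconstructions, but we do not sample the posterior in total variation. The stations are random, whereas a fixed array follows tracks set by the rotation of the Earth. The score must be accurate uniformly, which is more than its training loss ensures. The exponents hidden in $\Theta^C$ are large, so the bounds are not numerical predictions for present instruments.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
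{\LARGE\noindent\textbf{Supplementary Material}}

\section{Technical Proofs}

We first show that the linearized closure map is coercive modulo position and flux. Continuation in the array size then gives Theorems~\ref{T1} and~\ref{T2}. The proof of Theorem~\ref{T3} is independent of the rest.

\medskip\noindent\textbf{Notations.}\quad
We write $a\lesssim b$ for $a\le\Theta^Cb$. Let $\|z\|_{(\rho)}^2=\E|z(u-u')|^2$, with $u,u'$ independent and uniform on $Q_\rho$. Thus $\|z\|_R^2$ is the average of $\|z\|^2_{(\rho_j)}$ over $j$. A gauge factor is \emph{moderate} if $1/2\le|\chi|\le2\kappa$. Let $\Omega=\{|f|\ge1/\kappa\}$, which is a symmetric set. We use five elementary facts.

\begin{enumerate}
\item[(F1)] For fixed $u\in Q_\rho$ and uniform $u'\in Q_\rho$, we have $\Pr(u-u'\notin\Omega)\le1/25$, because $u-Q_\rho$ is a quarter of $B_\rho$. Hence $\|f\|_{(\rho)}$ and $\|f\|_R$ lie in $[0.97/\kappa,1]$. Continuity at zero also gives $f(0)\ge1/\kappa$.

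\item[(F2)] Given $j$, baselines $12$ and $34$ are independent, and so are $14$ and $32$. Therefore $\E_R|d_{12}d_{34}|^2=\E_R|d_{14}d_{32}|^2\le(J+1)\|d\|_R^4$ for every function $d$.

\item[(F3)] If $R\le R'\le(1+h)R$, then $\|d\|_{R'}^2\le\|d\|_R^2+4h\|d\|_\infty^2$. Indeed, two stations of the larger square both fall in the smaller one with probability at least $1-4h$.

\item[(F4)] Comparing densities gives $P_R\le(J+1)\max(2,1/R)^8P_L$. Under Assumption~\ref{A1}, $P_L$ is at most $(4\Theta)^4$ times the law of the positions in a snapshot.

\item[(F5)] Suppose that $\|z\|_\infty,\|m\|_\infty\lesssim1$. Then $\Phi(z)-\Phi^0(z)$ and its derivative in $z$ have mean zero over the noise and size $\lesssim\beta$. This is because each of the three data coefficients in \eqref{eq:loss} is an unbiased estimate of its noise-free value, with error $\lesssim\beta$. Derivatives are measured in the norm dual to $\|\cdot\|_\infty$.
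\end{enumerate}

\subsection{Lemmas}

\begin{lemma}\label{L1}
Let $u_1,\dots,u_4$ be independent and uniform on $Q_\rho$, and put $\square\phi=\phi_{12}+\phi_{34}-\phi_{14}-\phi_{32}$. If $\phi$ is orthogonal to all affine functions with respect to $\|\cdot\|_{(\rho)}$, then
\[
\E|\square\phi|^2\ge2\|\phi\|_{(\rho)}^2 .
\]
\end{lemma}

\begin{proof}
By scaling, take the square to be $[0,1]^2$. Write $\phi(u-u')=\phi_1(u)+\phi_2(u')+\phi_3(u,u')$, where $\phi_1$ and $\phi_2$ are the conditional expectations given $u$ and given $u'$. These two parts cancel in $\square\phi$. The four remaining terms are orthogonal, since $\phi_3$ has mean zero in each argument. Hence
\[
\E|\square\phi|^2=4\big(\|\phi\|^2-\|\phi_1\|^2-\|\phi_2\|^2\big).
\]
By symmetry it suffices to prove $\|\phi_1\|^2\le\|\phi\|^2/4$.

Consider one coordinate. Let $\psi_d$ be the orthonormal Legendre polynomials on $[0,1]$, and let $e_d(\xi)=\E[\psi_d(u)\mid u-u'=\xi]$. Then $e_0=1$, $e_1$ is linear, and $e_d$ has mean zero for $d\ge1$. For $d\ge1$, Legendre's equation gives
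\[
\Gamma_d(t):=\int_0^t\psi_d=-\frac{t(1-t)\psi_d'(t)}{d(d+1)} .
\]
At $\xi=t>0$, the density of $\xi$ is $1-t$ and $e_d=-\Gamma_d(t)/(1-t)$. At $\xi=t-1<0$, the density is $t$ and $e_d=\Gamma_d(t)/t$. For $d,d'\ge1$, integration by parts yields
\[
\E\,e_de_{d'}=\int_0^1\frac{\Gamma_d\Gamma_{d'}}{t(1-t)}\,dt=\frac{\mathbf 1\{d=d'\}}{d(d+1)} .
\]
In two dimensions, the Legendre coefficients of $\phi_1$ are the inner products of $\phi$ with the orthogonal functions $e_d\otimes e_{d'}$. Those with $d+d'\le1$ are affine and contribute nothing. All others have squared norm at most $1/4$. Bessel's inequality finishes the proof.
\end{proof}

The next lemma carries this inequality past the nulls of $f$ and across scales.

\begin{lemma}[Local stability]\label{L2}
There is a constant $1\le\A_1\lesssim1$ with the following property. Let $R\le L$, let $\chi$ be moderate, and let $z$ be Hermitian with $\|z-\chi f\|_R\le\delta\le1/\A_1$. Then some gauge factor $\chi'$ satisfies
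\[
\|z-\chi'f\|_R\le\A_1\big(\Cm_R(z)+\delta^2\big),
\]
and the translations of $\chi'$ and $\chi$ satisfy $\|\Delta'-\Delta\|_1\le\A_1\delta/R$.
\end{lemma}

\begin{proof}
Put $F=\chi f$ and $d=z-F$. Then $|F|\le2\kappa$ everywhere and $|F|\ge1/(2\kappa)$ on $\Omega$. Define
\[
\Lc d=(d_{12}F_{34}+F_{12}d_{34})F_{14}F_{32}-(d_{14}F_{32}+F_{14}d_{32})F_{12}F_{34},\qquad \Ec^2=\E_R|\Lc d|^2 .
\]
Since $\chi_{12}\chi_{34}=\chi_{14}\chi_{32}$, we have
\[
\chi_{12}\chi_{34}\big(z_{12}z_{34}f_{14}f_{32}-z_{14}z_{32}f_{12}f_{34}\big)=\Lc d+d_{12}d_{34}F_{14}F_{32}-d_{14}d_{32}F_{12}F_{34}.
\]
This identity with (F2), and then the definition of $\Lc$, give
\begin{equation}\label{eq:E}
\Ec\lesssim\Cm_R(z)+\delta^2,\qquad\Ec\lesssim\delta .
\end{equation}

A Hermitian affine function has the form $\ell(\xi)=\ell(0)+\ii\langle\vartheta,\xi\rangle$ with $\ell(0)$ and $\vartheta$ real. Put $[\ell]_\rho=|\ell(0)|+\rho\|\vartheta\|_1$. Then
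\begin{equation}\label{eq:affine}
\sup_{B_\rho}|\ell|\le[\ell]_\rho\lesssim\|\ell F\|_{(\rho)} .
\end{equation}
To see the second inequality, note that the coordinates of $\xi=u-u'$ are independent with densities at most $1/\rho$. Thus $|\langle\vartheta,\xi\rangle|\ge\rho\|\vartheta\|_\infty/4$ with probability at least $1/2$. By (F1), this event holds together with $\xi\in\Omega$ with probability at least $0.46$.

\paragraph{Step 1: One square.}
Let the stations be uniform on $Q_\rho$. We find a Hermitian affine $\ell$ with
\begin{equation}\label{eq:one}
\|d-\ell F\|_{(\rho)}^2\lesssim\E|\Lc d|^2 .
\end{equation}
Let $\ell$ be the affine function that minimizes $\|\mathbf 1_\Omega(d/F-\ell)\|_{(\rho)}$. It is unique, so it is Hermitian by symmetry. Put $e=d-\ell F$ and $\phi=\mathbf 1_\Omega\,e/F$. Then $\phi$ is orthogonal to all affine functions, and $\Lc e=\Lc d$ because $\square\ell=0$.

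Let $\mathcal G$ be the event that all four baselines lie in $\Omega$. Outside $\mathcal G$, at most three terms of $\square\phi$ are nonzero. Given the two stations of one baseline, (F1) shows that the other three baselines all lie in $\Omega$ with probability at least $22/25$. Hence
\[
\E\big[\mathbf 1_{\mathcal G^c}|\square\phi|^2\big]\le3\cdot4\cdot\tfrac3{25}\|\phi\|^2_{(\rho)} .
\]
Lemma~\ref{L1} now gives $\E[\mathbf 1_{\mathcal G}|\square\phi|^2]\ge\frac12\|\phi\|_{(\rho)}^2$. On $\mathcal G$ we have $\Lc e=F_{12}F_{34}F_{14}F_{32}\,\square\phi$, and therefore $\|\phi\|^2_{(\rho)}\lesssim\E|\Lc d|^2$.

It remains to include the nulls. Whenever baselines $34$, $14$ and $32$ lie in $\Omega$,
\[
e_{12}=\frac{\Lc e}{F_{34}F_{14}F_{32}}-F_{12}(\phi_{34}-\phi_{14}-\phi_{32}).
\]
This event has conditional probability at least $22/25$ for every $(u_1,u_2)$. Squaring and averaging proves \eqref{eq:one}.

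\paragraph{Step 2: One gauge for all squares.}
Step 1 gives functions $\ell_j$ with $\|d-\ell_jF\|_{(\rho_j)}\lesssim\Ec$ for $0\le j\le J$. Since $\rho_j\le\rho_{j+1}\le2\rho_j$, we have $\|\cdot\|_{(\rho_j)}\le4\|\cdot\|_{(\rho_{j+1})}$. By \eqref{eq:affine}, $[\ell_j-\ell_{j+1}]_{\rho_j}\lesssim\Ec$. Adding at most $J$ of these bounds gives $[\ell_j-\ell_J]_{\rho_j}\lesssim\Ec$. So $\ell=\ell_J$ satisfies $\|d-\ell F\|_R\lesssim\Ec$.

\paragraph{Step 3: Exponentiation.}
Since $\rho_J=R$, \eqref{eq:affine} and \eqref{eq:E} give $[\ell]_R\lesssim\|\ell F\|_R\lesssim\delta$. For $\A_1$ large enough, $|\ell|\le1$ on $B_R$, and there $|e^\ell-1-\ell|\le|\ell|^2\lesssim\delta^2$. Take $\chi'=e^\ell\chi$ and use
\[
z-\chi'f=(d-\ell F)+(1+\ell-e^\ell)F .\qedhere
\]
\end{proof}

The last two lemmas are standard. We include their short proofs.

\begin{lemma}[Exponential weights]\label{L3}
Let $\varphi_1,\dots,\varphi_N$ be functions with $|\varphi_t|\le b_t$, and let $q_t$ be probability measures with $q_{t+1}\propto e^{-\gamma\varphi_t}q_t$. For every probability measure $q$,
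\[
\sum_t\Big(\int\varphi_t\,dq_t-\int\varphi_t\,dq\Big)\le\frac{\KL(q\,\|\,q_1)}\gamma+\frac\gamma2\sum_tb_t^2 .
\]
\end{lemma}
\begin{proof}
We have $\log\int e^{-\gamma\sum_t\varphi_t}dq_1=\sum_t\log\int e^{-\gamma\varphi_t}dq_t$. Jensen's inequality bounds the left side from below by $-\gamma\sum_t\int\varphi_t\,dq-\KL(q\,\|\,q_1)$. Hoeffding's lemma bounds the $t$-th term on the right by $-\gamma\int\varphi_t\,dq_t+\gamma^2b_t^2/2$.
\end{proof}

\begin{lemma}\label{L4}
For $t\le N$, let $X_t\in[0,b]$ be adapted with conditional means $\mu_t$, and let $Z_t\in[-b,b]$ be martingale differences. Put $\lambda=\log(1/\zeta)$. Each of the following holds with probability at least $1-\zeta$:
\[
\sum X_t\le2\sum\mu_t+b\lambda,\qquad\sum\mu_t\le2\sum X_t+2b\lambda,\qquad\sum Z_t\le b\sqrt{2N\lambda}.
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum(X_t-2\mu_t)/b$ and $\exp\sum(\mu_t/2-X_t)/b$ are supermartingales, and Markov's inequality gives the first two bounds. The third is Azuma's inequality.
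\end{proof}

\subsection{Proof of stability (Theorem~\ref{T1})}\label{S:T1}

We first control the flux. Let $R\le L$ and $\rho=\min(R,1/(4\kappa))$. On $B_\rho$ we have $3/4\le|z|\le5/4$. Also $\|\cdot\|_{(\rho)}\lesssim\|\cdot\|_R$, because $\rho\le\rho_0\le4\kappa\rho$. By (F1), we can therefore fix $\delta_0\le1/(4\A_1)$, with $1/\delta_0\lesssim1$, such that for every $R\le L$
\begin{equation}\label{eq:moderate}
\|z-\chi f\|_R\le\delta_0\quad\Longrightarrow\quad\chi\text{ is moderate}.
\end{equation}
Put $R_0=\delta_0/(2\kappa^2)$ and $h=\delta_0^2/(48\kappa^2)$. By (F4), $\Cm_R(z)\lesssim\Cm_L(z)$ for $R\in[R_0,L]$. We may assume that $\Cm_R(z)\le\delta_0^2$ for all these $R$. Otherwise $1\lesssim\Cm_L(z)$, and the claim follows from $\err(z)\le2\kappa$.

At $R=R_0$, the constant $\chi=1/f(0)$ satisfies $\|z-\chi f\|_R\le\delta_0$. Suppose that this bound holds at some $R\ge R_0$. By \eqref{eq:moderate} and Lemma~\ref{L2}, there is a moderate $\chi'$ with $\|z-\chi'f\|_R\le2\A_1\delta_0^2\le\delta_0/2$. Since $\|z-\chi'f\|_\infty\le3\kappa$, (F3) restores the bound $\delta_0$ at $\min\{(1+h)R,L\}$. By induction we reach $R=L$, and one more use of the lemma gives $\err(z)\le\delta_0/2$.

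Now apply Lemma~\ref{L2} at $R=L$ to gauge factors that approach the infimum. We obtain
\[
\err(z)\le\A_1\Cm_L(z)+\A_1\err(z)^2\le\A_1\Cm_L(z)+\err(z)/8,
\]
which proves the first claim.

For the second claim, let $X_t$ be the squared residual in the definition of $\Cm_L(z)$, evaluated on snapshot $t$. It is $\lesssim1$ and has conditional mean $\Cm_L(z)^2$. With $m=z$, \eqref{eq:loss0} gives $X_t\le\kappa^8\Phi^0_t(z)$. Apply the second bound of Lemma~\ref{L4} to $X_t$. By (F5), the third bound applies to $\Phi^0_t(z)-\Phi_t(z)$ with $b\lesssim\beta$. Together they bound $\Cm_L(z)^2$ by the stated expression.\qed

\subsection{Proof of global recovery (Theorem~\ref{T2})}\label{S:T2}

For a failure probability $\zeta'$ and a sufficiently large constant $\A_0\lesssim1$, set
\[
k'=k+1+\log|\Nc|+\log\frac1{\zeta'},\qquad
\gamma_\delta=\frac1{\A_0}\min\Big(1,\frac{\delta^4}{\beta^2}\Big),\qquad
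N_\delta=\Big\lceil\frac{k'}{\gamma_\delta\delta^4}\Big\rceil .
\]
The net $\Nc$ consists of moderate gauge factors. Let $q$ and $\bar s$ be as in the definition of complexity.

\begin{proposition}[One call of $\mathsf{Fit}$]\label{P1}
There is a constant $4\le\A_2\lesssim1$ with the following property. Let $R\le L$ and $\delta\le1/\A_2$. Suppose that $m$ is Hermitian, $\|m\|_\infty\le16\kappa^2$, and $\|m-\chi f\|_R\le\delta$ for a moderate $\chi$. Suppose also that
\begin{equation}\label{eq:hyp}
\|f_{\bar s}-f\|_R\le\frac{\delta^2}{8\kappa},\qquad\esc\le\frac{\delta^2}{8\kappa},\qquad\|\chi^*-\chi\|_\infty\le\frac{\delta^2}2\ \text{ for some }\chi^*\in\Nc .
\end{equation}
With probability at least $1-3\zeta'$, the output $m'$ of $\mathsf{Fit}(m,R,\delta)$ is Hermitian and satisfies
\[
\|m'\|_\infty\le16\kappa^2,\qquad\|m'-\chi'f\|_R\le\A_2\delta^2,\qquad\|\Delta'-\Delta\|_1\le\A_2\delta/R
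\]
for a moderate $\chi'$.
\end{proposition}

\begin{proof}
Write $\gamma=\gamma_\delta$, $N=N_\delta$ and $F=\chi f$. By Assumption~\ref{A4}, every function $\chi f_{s_\chi}$ in the algorithm is bounded by $4\kappa$, and so is $z_t$.

\paragraph{Step 1: Regret.}
Let $v_t$ be the input of the denoiser for $\chi^*$ at time $t$. By \eqref{eq:tweedie}, the measures $q_{v_t}$ follow the update of Lemma~\ref{L3} with the linear functions $\varphi_t(s)=G_t(\chi^*f_s)$. Since $v_1=0$ and $\|s\|_2\le\sigma$, we have $\KL(q\,\|\,q_{v_1})\le k+1/2$. The weights $\omega_\chi$ follow the same kind of update on $\Nc$, and we compare them with the point mass at $\chi^*$. Adding the two regret bounds gives
\begin{equation}\label{eq:regret}
\sum_tG_t(z_t-F_t)\le\frac{k'}\gamma+10\kappa^2\gamma\sum_t\|G_t\|^2,\qquad
F_t:=\chi^*\big(f_{\bar s}+f_{\Dc(v_t)-\Dc^*(v_t)}\big).
\end{equation}
Both $z_t$ and $F_t$ are determined before snapshot $t$ is drawn. By \eqref{eq:hyp}, $\|F_t\|_\infty\le4\kappa$ and $\|F_t-F\|_R\le\delta^2$.

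\paragraph{Step 2: Removing the noise and the gains.}
Let $G_t^0$ be the derivative of $\Phi_t^0$ at $z_t$. The function $\Phi^0_t$ is a sum of two squared moduli of affine functions with coefficients $\lesssim1$. Hence $\|G^0_t\|^2\lesssim\Phi^0_t(z_t)$, and (F5) gives $\|G_t\|^2\lesssim\Phi^0_t(z_t)+\beta^2$. Convexity gives
\[
\Phi_t^0(z_t)-\Phi_t^0(F_t)\le G_t(z_t-F_t)+(G_t^0-G_t)(z_t-F_t).
\]
By (F5) and Lemma~\ref{L4}, with probability at least $1-\zeta'$ the last terms have sum $\lesssim\beta\sqrt{Nk'}$, which is at most $k'/\gamma+\gamma N\beta^2$. Insert \eqref{eq:regret}. For $\A_0$ large enough, the multiple of $\sum_t\Phi^0_t(z_t)$ on the right has coefficient at most $1/2$. Therefore
\[
\sum_t\Phi^0_t(z_t)\lesssim\sum_t\Phi^0_t(F_t)+\frac{k'}\gamma+\gamma N\beta^2\lesssim\sum_t\Phi_t^0(F_t)+N\delta^4 .
\]
Let $\Phi^1$ be \eqref{eq:loss0} with the gain factor replaced by one. Then $\kappa^{-8}\Phi^1\le\Phi^0\le\kappa^8\Phi^1$ pointwise, so the last display also holds for $\Phi^1$. This function depends on the snapshot only through its positions. Put $\Rc(z)=\E_R\Phi^1(z)$, which is convex. The first two bounds of Lemma~\ref{L4} show that, outside a further event of probability $2\zeta'$,
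\begin{equation}\label{eq:pop}
\Rc(\bar z)\le\frac1N\sum_t\Rc(z_t)\lesssim\frac1N\sum_t\Rc(F_t)+\delta^4 .
\end{equation}

\paragraph{Step 3: Quadratic convergence.}
Write $\Rc(z)=\widetilde\Cm(z)^2+\delta^2\|z-m\|_R^2$, where
\[
\widetilde\Cm(z)^2=\E_R|Uf_{14}f_{32}-Wf_{12}f_{34}|^2 .
\]
The function $\widetilde\Cm$ is Lipschitz in $\|\cdot\|_R$ with constant $\lesssim1$. By (F2),
\begin{equation}\label{eq:lin}
|\widetilde\Cm(z)-\Cm_R(z)|\lesssim\|z-m\|_R^2 .
\end{equation}
Since $\Cm_R(F)=0$, we get $\widetilde\Cm(F)\lesssim\delta^2$ and then $\Rc(F_t)\lesssim\delta^4$. So \eqref{eq:pop} gives $\Rc(\bar z)\lesssim\delta^4$. This means that $\|\bar z-m\|_R\lesssim\delta$ and $\widetilde\Cm(\bar z)\lesssim\delta^2$. Using \eqref{eq:lin} again,
\[
\|\bar z-F\|_R\lesssim\delta,\qquad\Cm_R(\bar z)\lesssim\delta^2 .
\]
For $\A_2$ large enough, Lemma~\ref{L2} applies. It gives $\chi''$ with $\|\bar z-\chi''f\|_R\lesssim\delta^2$ and a change of translation $\lesssim\delta/R$. By (F1) we also have $\|\bar z\|_R\ge1/(3\kappa)$. The three bounds follow with $\chi'=\chi''/\|\bar z\|_R$. Finally, $\|m'\|_R=1$ and $\A_2\delta^2\le1/4$, so (F1) shows that $\chi'$ is moderate.
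\end{proof}

\paragraph{Choice of parameters.}
The constant $\A_2$ depends only on $\Theta$. Set
\[
\delta_0=\frac1{2\A_2},\qquad R_0=\frac{\delta_0}{\kappa^2},\qquad h=\frac{\delta_0^2}{2000\kappa^4},\qquad\delta_i=2^{-i}\delta_0 .
\]
Let $i_{\max}$ be the least $i\ge0$ with $\A_2\delta_i^2\le\eps$, and put $\tau=\delta_{i_{\max}}^2$. Then $\eps\lesssim\tau$. The first loop of Algorithm~\ref{alg2} makes $S_0\le1+2h^{-1}\log(L/R_0)\lesssim1$ calls. Set $\zeta'=\zeta/(4S_0+4i_{\max}+4)$.

Let $\Nc$ be a $(\tau/2)$-net, in $\|\cdot\|_\infty$, of the moderate gauge factors with $\|\Delta\|_1\le(S_0+2)/R_0$. A grid in $(c,\Delta)$ gives $|\Nc|\lesssim L^2\eps^{-3}$. By (F4), $\|\cdot\|_R\lesssim\|\cdot\|_L$ for $R\ge R_0$. The first two conditions of \eqref{eq:hyp} thus hold in every call, once the exponent $C$ in the theorem is large enough.

\paragraph{Induction.}
Initially $m=1$, and $\chi=1/f(0)$ is moderate with $\|m-\chi f\|_{R_0}\le\kappa^2R_0=\delta_0$. A call in the first loop reduces the error to $\A_2\delta_0^2=\delta_0/2$. The difference $m'-\chi'f$ is bounded by $18\kappa^2$, so (F3) shows that the error is at most $\delta_0$ after $R$ is enlarged. In the second loop, the error passes from $\delta_i$ to $\A_2\delta_i^2\le\delta_{i+1}$. After the last call it is at most $\eps$.

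The translation starts at zero. Its total change is at most $(S_0/2+1)/R_0$, so it stays within the range of the net, and the third condition of \eqref{eq:hyp} holds throughout. By a union bound, all calls succeed with probability at least $1-3\zeta/4$.

\paragraph{Cost.}
We have $k'\lesssim k+\log(2/(\eps\zeta))$. The numbers $N_{\delta_i}$ grow geometrically, so the number of accepted snapshots is
\[
N_{\mathrm{tot}}\lesssim k'(\eps^{-2}+\beta^2\eps^{-4}).
\]
By (F4), rejection sampling produces every law $P_R$, $R\ge R_0$, with a common acceptance probability $a$ such that $1/a\lesssim1$. By Chernoff's bound, $\lceil2N_{\mathrm{tot}}/a\rceil$ snapshots suffice except with probability $e^{-N_{\mathrm{tot}}/4}\le\zeta/4$.

Each accepted snapshot costs $|\Nc|$ evaluations of the network. Every model is stored as $|\Nc|$ images, one for each gauge factor, so the other work is polynomial.\qed

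\subsection{Proof of the lower bound (Theorem~\ref{T3})}\label{S:T3}

We may assume $M^4T\varrho\le1/4$, since $\mathsf{corr}\le1$. Because $\varrho\ge L^{-2}$, this implies $M\le n^{1/4}$. The baselines that round to the same $\omega$ form a \emph{cell} of area at most $4$. For $\omega\ne0$, we call the cells of $\omega$ and $-\omega$ a \emph{pair}.

Let $\nu$ be the law of a real image with $\hat s(0)=1$ and $|\hat s(\omega)|=1/n$ for $\omega\ne0$, with one independent uniform phase per pair. These images are nonnegative and have a common norm of at most one. They satisfy $|f_s|=1$ everywhere and $f_s=1$ on $B_1$, hence Assumption~\ref{A3}.

Put $N=K^{M+1}$. Draw $s_0,\dots,s_N$ independently from $\nu$, and let $p$ be uniform on them. By symmetry we may take $x=s_0$. At each rational input, let $\Dc$ be the exact denoiser plus an independent vector that is uniform on $[-\eps_0/\sqrt n,\eps_0/\sqrt n]^n$. At other inputs let it be exact. It suffices to prove the bound on average over this construction, and we may assume that no query is repeated.

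We compare the real run with a \emph{reference run}. It receives the same data, but its denoiser is built from $s_1,\dots,s_N$ alone. In the reference run, these images, the queries and the output are jointly independent of $x$ given the data.

\paragraph{Step 1: The snapshots overlap like a forest.}
A baseline lands in the central cell with probability at most $4\varrho$. Form a bipartite multigraph on snapshots and pairs, with one edge for each of the other baselines.

A cycle through $j\ge1$ snapshots selects two distinct baselines in each, such that the second lies in the same pair as the first baseline of the next snapshot. Condition on the stations of all the first baselines. Each second baseline has a further station, so it lands in the required pair with probability at most $8\varrho$, independently of the others. The expected number of these cycles is at most $(2M^4T\varrho)^j$. Outside an event of probability $CM^4T\varrho$, the graph is therefore a forest and the central cell is unused. We assume this in Steps 2 and 3.

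\paragraph{Step 2: The data hide $M$ classes of phases.}
Order the snapshots by breadth-first search, so that each shares at most one pair with the earlier ones. Color baseline $ab$ by $a+b$ modulo $M$, shifting the colors in each snapshot so that the shared pair keeps its color. Give all unobserved pairs the first color. Within a snapshot, the baselines of one color form a matching. We claim that, given the data, the phases of $x$ in any one color class are independent and uniform.

Let $\mathbb H$ be the compact group of phase shifts of the pairs that, in each snapshot, take the form $\theta_a-\theta_b$ on baseline $ab$ for some station phases $\theta_a$. Shifting the image by an element of $\mathbb H$ and the gain phases by $-\theta_a$ preserves their joint law and the data. So the conditional law of $x$ is unchanged by a Haar-random shift from $\mathbb H$.

It remains to show that arbitrary shifts on one color class extend to an element of $\mathbb H$. Go through the snapshots in order. In each one, the prescribed baselines form a matching together with at most one further edge. Such a graph has no cycle, so suitable station phases exist. They define the shifts of the remaining pairs of the snapshot, none of which has been assigned before. This proves the claim.

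\paragraph{Step 3: No query singles out the true image.}
We use the relative Vapnik--Chervonenkis inequality~\cite{AST}. If a class of sets has growth function $\Pi$, and $\nu_N$ is the empirical law of $N$ independent draws from $\nu$, then
\[
\Pr\Big\{\exists E:\ \nu(E)-\nu_N(E)>t\sqrt{\nu(E)}\Big\}\le4\,\Pi(2N)\,e^{-Nt^2/4}.
\]
For intersections of $M$ half-spaces in $\R^n$, we have $\Pi(2N)\le(2N+1)^{M(n+1)}$. Since $M\le n^{1/4}$ and $K\ge n^3$, this is at most $\exp(C\sqrt K\log K)$. Take $t=K^{-M/2}/2$, so that $Nt^2/4=K/16$. Outside an event of probability $C/K$, every such intersection with $\nu$-measure at least $K^{-M}$ contains at least $K/2$ of the images $s_1,\dots,s_N$.

Consider a query $(v,\sigma)$ of the reference run. Up to a constant, $\langle v,s\rangle=\sum_{c=1}^MZ_c(s)$, where $Z_c$ is linear in the Fourier coefficients of color $c$. Put
\[
u_c=\nu\{s:Z_c(s)\ge Z_c(x)\}.
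\]
By Step 2, given the data and the query, $Z_c(x)$ has the law of $Z_c$ under $\nu$. Hence $\Pr(u_c<1/K)\le1/K$. With probability at least $1-M/K$, all the $u_c$ are at least $1/K$.

Under $\nu$ the variables $Z_c$ are independent. In that case the set $\{s:Z_c(s)\ge Z_c(x)\text{ for all }c\}$ has measure at least $K^{-M}$, so at least $K/2$ other images satisfy $\langle v,s\rangle\ge\langle v,x\rangle$. All norms are equal, so the weight of $x$ in \eqref{eq:tweedie} is at most $2/K$, whatever the value of $\sigma$.

The two exact denoisers then differ by at most $4/K$ at this query. After the uniform perturbation, the laws of the two answers are within total variation $2n/(\eps_0K)$. Coupling the runs one query at a time, and adding the exceptional events above, we find that their outputs differ with probability at most
\begin{equation}\label{eq:couple}
C\Big(M^4T\varrho+\frac{\mathsf Q\,n}{\eps_0K}\Big).
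\end{equation}

\paragraph{Step 4: The reference output is uncorrelated with the image.}
The observed pairs and the central cell have total area at most $4TM^2+4$. By the Cauchy--Schwarz inequality, they contribute at most $C\sqrt{TM^2\varrho}$ to $\mathsf{corr}(m)$. The other cells contribute at most $\sup_\Delta|\Psi(\Delta)|$, where
\[
\Psi(\Delta)=\sum_\omega\overline{f_\omega}\,\psi_\omega(\Delta),\qquad
\psi_\omega(\Delta)=L^{-2}\int_{\mathrm{cell}(\omega)\cap B_{L/2}}m(\xi)e^{-\ii\langle\Delta,\xi\rangle}d\xi,
\]
and $f_\omega$ is the value of $f$ on the cell. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\sum_\omega|\psi_\omega(\Delta)|^2\le4L^{-2},\qquad\int_{\R^2}\sum_\omega|\psi_\omega(\Delta)|^2d\Delta\le(2\pi)^2L^{-2}.
\]
Given the data and the reference output, the phases of the unobserved pairs are independent and uniform. Splitting the sum into two half-planes gives $\E|\Psi(\Delta)|^4\le C(\sum_\omega|\psi_\omega(\Delta)|^2)^2$ conditionally on them. Thus $\E\int|\Psi|^4\le CL^{-4}$.

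The function $\Psi^2$ is the Fourier transform of a function supported on $B_L$. Using Cauchy--Schwarz and Plancherel once more, $\sup|\Psi|^4\le CL^2\int|\Psi|^4$. It follows that $\E\sup|\Psi|^2\le C/L$. The reference run therefore satisfies
\[
\E\,\mathsf{corr}(m)^2\le C(TM^2\varrho+1/L).
\]
Adding \eqref{eq:couple} proves the theorem.\qed

\end{document}
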